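# Participatory Funding Coordination: A Short Proof that IMP, PO-IMP and PO-Pay Are Incompatible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the funding model of Aziz and Ganguly, in which agents pool personal budgets to buy indivisible projects. An outcome is implementable if everyone pays only for projects that she approves. Their central result states that, in some instance, every outcome that is Pareto optimal among the implementable ones is Pareto dominated by an outcome that costs no more. It also states that the utilitarian, egalitarian and Nash rules can return such a dominated outcome when restricted to implementable outcomes. We prove both statements with four projects of equal cost and one counting step. The original five-project instance establishes only the statement about the rules. We also show that the first statement needs at least four projects, and that with exactly four it needs five agents, as many as we use.

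## 1 Introduction

Suppose that some neighbours collect money to improve their street. To keep everyone willing to contribute, they agree that nobody's money will go to an improvement that she does not want. They then choose a plan that cannot be bettered under this agreement. Could the same sum have bought a plan that is better for someone and worse for no one?

Aziz and Ganguly (2021) formalized this question with three axioms: implementability (IMP), Pareto optimality among implementable outcomes (PO-IMP), and Pareto optimality among outcomes that cost no more (PO-Pay). Their Proposition 11 states that three natural welfarist rules violate PO-Pay, and that in some instance no outcome satisfies all three axioms. Their paper labels no result a theorem. We take this proposition as its main result, since it is the one they single out as a contrast with divisible funding.

**Contributions.** We give a shorter proof of the whole proposition (Proposition 2 below), using only the definitions. The original proof has five projects at three prices. It determines two maximal implementable sets, tabulates their utilities, and compares them under three notions of welfare. Our instance has four projects at one price, and a single implementable set Pareto dominates all the others. There is then no trade-off to evaluate, and one observation settles the three rules and the incompatibility together.

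The new instance also closes a gap: the original instance does have an outcome that satisfies all three axioms (Appendix B). We further show that no instance with fewer projects exhibits the incompatibility, and neither does any four-project instance with fewer agents (Proposition 3).

For completeness, we include brief proofs of the existence and manipulability results of Aziz and Ganguly (Propositions 1 and 4). These two stay close to the original arguments.

## 2 Related Work

The model, axioms and rules are all due to Aziz and Ganguly (2021), whose argument is the only earlier one for this result that we know of. Our references to their paper, including the remarks on the gap, concern the arXiv version of January 2021. We keep their idea of a dominating pair in which one project is too expensive for its supporters.

For divisible projects the conflict does not arise. Brandl et al. (2022) show that the Nash product rule is Pareto efficient and spends each contribution only on projects that the contributor finds acceptable.

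In multi-winner voting, the nearest notion is priceability (Peters and Skowron, 2020). Peters and Skowron show that a priceable committee can be Pareto dominated by another priceable one, and that no Pareto optimal welfarist rule is priceable. Here we need a single instance in which *every* IMP and PO-IMP outcome is dominated.

With equal budgets and equal costs, IMP corresponds to the affordability of Brill and Peters (2023). They observe that an affordable committee of full size represents every voter (their Observation 1 and the sentence after its proof). Our counting step is this observation for unequal budgets, and we prove it where it is used.

## 3 Participatory Funding Coordination

An instance has a finite set $N$ of agents and a finite set $C$ of projects. Project $c$ costs $w(c)>0$. Agent $i$ has a budget $b_i>0$ and approves a set $A_i\subseteq C$. The agents who approve $c$ are its *supporters*, denoted by $N_c$. We extend $w$ and $b$ to sets by summation.

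An *outcome* $(S,x)$ consists of a funded set $S\subseteq C$ and payments $0\le x_i\le b_i$ that add up to $w(S)$. Thus a set is funded by some outcome exactly when it costs at most $b(N)$. The utility of agent $i$ is
$$u_i(S)=w(S\cap A_i).$$
A set $T$ *(Pareto) dominates* $S$ if $u_i(T)\ge u_i(S)$ for every $i$, with strict inequality for some $i$. Outcomes are compared through their funded sets.

## 4 Axiom Design

We recall the axioms that we need for an outcome $(S,x)$. The first three concern participation.

- **Implementability (IMP):** the payments can be divided among the projects of $S$ so that each project receives exactly its cost, all of it from its supporters. A set is *implementable* if some IMP outcome funds it.
- **Minimal Return (MR):** $x_i\le u_i(S)$ for every $i$.
- **Individual Rationality (IR):** $u_i(S)\ge w(T)$ whenever $T\subseteq A_i$ and $w(T)\le b_i$.

IMP implies MR, because under IMP an agent pays at most the full cost of the funded projects that she approves. The next axioms concern efficiency.

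- **PO-IMP** and **PO-MR:** the outcome is dominated by no IMP outcome, respectively by no MR outcome.
- **PO-Pay:** the outcome is dominated by no outcome with the same or a smaller total payment. Equivalently, no set $T$ with $w(T)\le w(S)$ dominates $S$.
- **Exhaustiveness (EXH):** no unfunded project can be bought with the unspent money of its supporters.

A rule satisfies one of these axioms if all its outputs do. It is **strategyproof** if no agent can ever raise her utility by reporting a false approval set.

## 5 Axioms: Compatibility and Logical Relations

We begin with what can be achieved. The following combines Propositions 6 and 7 of Aziz and Ganguly (2021). The proof is theirs, except that assigning one payer to each project removes the need for refunds. The main proof does not depend on it.

**Proposition 1.** *Let Ax be IMP or MR. Every instance has an outcome that satisfies Ax, IR and PO-Ax, as well as MR and EXH.*

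*Proof.* For each agent $i$, take a most expensive set $S_i\subseteq A_i$ with $w(S_i)\le b_i$. Fund $\bigcup_i S_i$, and charge each project to the first agent whose set contains it. This outcome satisfies IR and IMP, and hence MR.

Among the outcomes satisfying Ax and IR, choose one of greatest total utility. It satisfies MR. It satisfies PO-Ax because a Pareto improvement preserves IR and raises the total.

If it violated EXH, the supporters of some unfunded project $c$ could buy $c$ with their unspent money. This Pareto improvement preserves IMP. It also preserves MR, since each supporter gains $w(c)$ and pays at most $w(c)$ more. That contradicts PO-Ax. ∎

## 6 Aggregation Rules

The rule UTIL maximizes the sum of the utilities, and NASH maximizes their product. EGAL lexicographically maximizes the utility vector sorted in non-decreasing order. The suffix -IMP or -MR restricts the maximization to outcomes satisfying that axiom. Our statements hold however ties are broken.

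We now prove the main result.

**Proposition 2** (Aziz and Ganguly, 2021, Proposition 11). *There is an instance in which no outcome satisfies IMP, PO-IMP and PO-Pay together. Moreover, each of UTIL-IMP, EGAL-IMP and NASH-IMP violates PO-Pay.*

*Proof.* In Table 1, every project costs 4 and the agents hold 8 in total.

| | Budget | $P$ (4) | $Q$ (4) | $X$ (4) | $Y$ (4) |
|---|:-:|:-:|:-:|:-:|:-:|
| Agent 1 | 2 | + | | + | |
| Agent 2 | 3 | | + | + | |
| Agent 3 | 1 | + | | | + |
| Agent 4 | 1 | | + | | + |
| Agent 5 | 1 | + | | + | + |

*Table 1: The instance for Proposition 2. Costs are in parentheses, and + marks an approval.*

The supporters of $P$ and of $Q$ split the agents into two groups that hold 4 each. So $\{P,Q\}$ is implementable and gives everyone utility 4. It violates PO-Pay: the set $\{X,Y\}$ costs the same, gives 4 to Agents 1–4, and gives 8 to Agent 5.

*Claim.* Every other implementable set has at most one project.

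Indeed, $Y$ lies in no implementable set, since its supporters hold only 3. Two projects use up all the money, so no third can be added, and Agents 3 and 4 must both pay. With $Y$ excluded, Agent 3 can pay only for $P$, and Agent 4 only for $Q$. This proves the claim.

A set with at most one project gives everyone at most 4 and gives someone 0. It is therefore dominated by $\{P,Q\}$, and its utilities have a smaller sum, minimum and product. Hence every IMP and PO-IMP outcome funds $\{P,Q\}$, and so does every output of the three rules. All of these violate PO-Pay. ∎

*Remark 1.* Unequal budgets are not essential. Replace Agent 1 by two copies and Agent 2 by three copies, each with budget 1. The same proof then applies to eight agents with equal budgets and four projects with equal costs.

The next proposition shows in what sense Table 1 is as small as possible. Its proof is in Appendix A.

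**Proposition 3.** *Suppose that no outcome of an instance satisfies IMP, PO-IMP and PO-Pay together. Then the instance has at least four projects. If it has exactly four, then they all have the same cost and there are at least five agents.*

We turn to strategyproofness. Aziz and Ganguly (2021, Propositions 12 and 13) show that nine rules are manipulable, using two instances with three agents each. If one agent is deleted from their instance for the egalitarian rules, the same manipulation works for all nine.

**Proposition 4.** *None of UTIL, EGAL and NASH is strategyproof, whether unrestricted or restricted to MR or IMP outcomes. This holds even for two agents and three projects.*

*Proof.* In Table 2, the sets that can be funded are the subsets of $\{X,Z\}$ and of $\{Y,Z\}$.

| | Budget | $X$ (3) | $Y$ (2) | $Z$ (1) |
|---|:-:|:-:|:-:|:-:|
| Agent 1 | 3 | + | + | |
| Agent 2 | 1 | | + | + |

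*Table 2: The instance for Proposition 4.*

Each of the three objectives strictly prefers a positive sorted utility vector to any other sorted vector that is coordinatewise no larger.

Under truthful reports, $\{Y,Z\}$ is implementable and has sorted vector $(2,3)$. Every other fundable set has sorted vector at most $(1,3)$ or at most $(2,2)$. So all nine rules fund $\{Y,Z\}$.

Now let Agent 1 report $\{X\}$. For the reported approvals, $\{X,Z\}$ is implementable and has sorted vector $(1,3)$, while every other fundable set has at most $(0,3)$. So all nine rules fund $\{X,Z\}$, and the true utility of Agent 1 rises from 2 to 3. ∎

## 7 Conclusions

The conflict between IMP, PO-IMP and PO-Pay already appears when two out of four equally priced projects can be bought. An implementable outcome that spends all the money must offer something to every agent. This can leave just one implementable pair, even though another pair is better.

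Four projects are necessary for the conflict, and with four projects so are five agents. We have not determined whether fewer agents suffice when more projects are allowed.

## Bibliography

H. Aziz and A. Ganguly. Participatory funding coordination: Model, axioms and rules. arXiv:2101.11722, January 2021.

F. Brandl, F. Brandt, M. Greger, D. Peters, C. Stricker, and W. Suksompong. Funding public projects: A case for the Nash product rule. *Journal of Mathematical Economics*, 99:102585, 2022.

M. Brill and J. Peters. Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting. arXiv:2312.08187, 2023.

D. Peters and P. Skowron. Proportionality and the limits of welfarism. In *Proc. of the 21st ACM Conference on Economics and Computation*, 2020. arXiv:1911.11747.

## A Remaining Proofs

**Proof of Proposition 3**

Call a set *optimal* if it is implementable and no implementable set dominates it. The empty set is implementable and there are finitely many sets. So optimal sets exist, and every implementable set is optimal or dominated by an optimal set. By assumption, every optimal set is dominated by a set that costs no more.

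We use the following *exchange*. Let $S$ be implementable, let $R\subseteq S$, and let $E\subseteq C\setminus S$ satisfy $w(E)\le w(R)$. If every supporter of a project in $R$ approves all of $E$, then $(S\setminus R)\cup E$ is implementable: buy $E$ with the money that paid for $R$, and return any surplus.

*Claim 1.* If $S$ is optimal, $T$ dominates $S$, and $w(T)\le w(S)$, then $R=S\setminus T$ and $E=T\setminus S$ each contain at least two projects.

We have $w(E)\le w(R)$ and $u_i(E)\ge u_i(R)$ for all $i$, strictly for some $i$. Hence $E$ is nonempty, and therefore so is $R$. Let $i$ support a project in $R$.

- If $|E|=1$, then $u_i(E)>0$ shows that $i$ approves all of $E$.
- If $|R|=1$, then $u_i(E)\ge w(R)\ge w(E)$ shows the same.

In either case the exchange makes $T$ implementable, contrary to the optimality of $S$. This proves Claim 1.

It follows that $|C|\ge4$. From now on let $|C|=4$. By Claim 1, every optimal set is a pair, and its complement dominates it at no greater cost. Fix an optimal set $S=\{P,Q\}$ with complement $T=\{X,Y\}$. Since $T$ dominates $S$, it is not implementable.

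*Claim 2.* We have $u_i(S)\ge u_i(S')$ for every agent $i$ and every implementable set $S'$.

It suffices to show that $S$ is the only optimal set. Otherwise, after renaming, $\{P,X\}$ is optimal too. Then for all $i$,
$$u_i(\{X,Y\})\ge u_i(\{P,Q\})\quad\text{and}\quad u_i(\{Q,Y\})\ge u_i(\{P,X\}).$$
Adding these gives $u_i(\{Y\})\ge u_i(\{P\})$, strictly for some $i$. Adding the two corresponding cost inequalities gives $w(Y)\le w(P)$. So $\{Q,Y\}$ dominates $S$ at no greater cost, which contradicts Claim 1. This proves Claim 2.

*Claim 3.* After possibly interchanging $X$ and $Y$, we have $b(N_Y)<w(Y)$, and $\{X\}$ is implementable.

Every supporter of $P$ or $Q$ supports $X$ or $Y$, so
$$b(N_X\cup N_Y)\ge b(N_P\cup N_Q)\ge w(S)\ge w(X)+w(Y).\tag{1}$$
Suppose that $b(N_X)\ge w(X)$ and $b(N_Y)\ge w(Y)$. Let the agents who support just one of $X,Y$ pay as much of its cost as they can. The amount still needed is
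$$\max\{0,\,w(X)-b(N_X\setminus N_Y)\}+\max\{0,\,w(Y)-b(N_Y\setminus N_X)\}.$$
By (1) and the two supposed inequalities, this is at most $b(N_X\cap N_Y)$. Then $T$ is implementable, a contradiction. So we may assume that $b(N_Y)<w(Y)$, and (1) gives $b(N_X)>w(X)$. This proves Claim 3.

We now identify five agents. For any $i\in(N_P\cup N_Q)\setminus N_Y$, Claims 2 and 3 give
$$0<u_i(S)\le u_i(T)=u_i(\{X\})\le u_i(S).$$
Thus $i$ approves $X$, and $u_i(S)=w(X)<w(S)$. She therefore approves exactly one of $P,Q$, and that project costs $w(X)$.

Such an agent exists by (1), since $b(N_Y)<w(Y)$. Say that her approval set is $\{P,X\}$, so $w(P)=w(X)$. From $w(T)\le w(S)$ we get
$$b(N_Y)<w(Y)\le w(Q)\le b(N_Q).$$
Hence some supporter of $Q$ lies outside $N_Y$. Her approval set is $\{Q,X\}$, and $w(Q)=w(X)$.

Each of the sets $\{P,X\}$ and $\{Q,X\}$ gives one of these two agents more than $S$ does. By Claim 2, neither is implementable. So the exchange of $Q$ for $X$ must fail, which means that some supporter $j$ of $Q$ does not approve $X$. For this agent,
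$$w(Q)\le u_j(S)\le u_j(T)\le w(Y)\le w(Q).$$
Equality holds throughout, so $A_j=\{Q,Y\}$ and all four costs are equal. The same argument with $P$ in place of $Q$ gives an agent with approval set $\{P,Y\}$.

These four agents have different approval sets, and each is indifferent between $S$ and $T$. Since $T$ dominates $S$, there is a fifth agent. ∎

## B Additional Propositions

Table 3 reproduces the instance that Aziz and Ganguly (2021) use for their Proposition 11. They correctly show that the three rules fund $\{\mathsf A,\mathsf B,\mathsf C\}$, which $\{\mathsf D,\mathsf E\}$ dominates at the same cost. The instance does not, however, show that the three axioms are incompatible.

| | Budget | $\mathsf A$ (7) | $\mathsf B$ (4) | $\mathsf C$ (3) | $\mathsf D$ (7) | $\mathsf E$ (7) |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Agent 1 | 4 | | + | | | + |
| Agent 2 | 1 | + | | | | + |
| Agent 3 | 1 | + | | | | + |
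| Agent 4 | 5 | + | | | + | |
| Agent 5 | 3 | | | + | + | |

*Table 3: The instance of Aziz and Ganguly (2021, Table 2).*

**Proposition 5.** *The instance in Table 3 has an outcome that satisfies IMP, PO-IMP and PO-Pay.*

*Proof.* Let Agent 1 buy $\mathsf B$, and let Agents 4 and 5 buy $\mathsf D$. This outcome satisfies IMP and costs 11.

A dominating set must contain $\mathsf D$ on account of Agent 5, and $\mathsf B$ or $\mathsf E$ on account of Agent 1. As it differs from $\{\mathsf B,\mathsf D\}$, it contains one of
$$\{\mathsf D,\mathsf E\},\qquad\{\mathsf A,\mathsf B,\mathsf D\},\qquad\{\mathsf B,\mathsf C,\mathsf D\}.$$
Each of these costs at least 14, so the outcome satisfies PO-Pay.

None of them lies in an implementable set. In the first, $\mathsf E$ costs 7 and its supporters hold 6. The second costs 18, while all agents together hold 14. In the third, $\mathsf C$ and $\mathsf D$ cost 10 and their supporters hold 8. So the outcome satisfies PO-IMP. ∎
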